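\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\tv}{{\mathrm{TV}}}
\newcommand{\adj}{{\mathrm{Adj}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{Cov}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seccor}[secthm]{Corollary}
\newtheorem{secprob}[secthm]{Problem}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}
\def\red{\hfill $\lhd$}

\begin{document}

\title{\LARGE \bf A Short Proof of Privacy Preservation\\
for Statistical Input in Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Liu, Kawano, and Cao, which
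tells how much Gaussian output noise suffices to hide the Gaussian input
distribution of a linear system with $(0,\delta)$ differential privacy. We use
coordinates in which the two output covariances are diagonal and add up to the
identity. The theorem then reduces to one scalar inequality, summed over the
coordinates. Neither the Kullback--Leibler divergence, Pinsker's inequality,
nor the formula for the Wasserstein distance between Gaussians is needed. The
proof retains the original constant and works under a weaker condition on the
noise, as we illustrate on a building model.
\end{abstract}

\section{Introduction}
Published sensor data can disclose the statistics of the signal that drives a
system, and these statistics may be private. A common remedy is to add noise to
the data. For deterministic inputs, two candidate inputs then produce Gaussian
outputs with a common covariance, and distinguishing them is a one-dimensional
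problem. For random inputs, the two output covariances differ and need not
commute. A privacy proof has to deal with this without losing a factor that
depends on the dimension.

\subsection{Literature Review}
Gaussian mechanisms for deterministic inputs were developed for filtering in
\cite{leny} and for control in \cite{kawano}, and the case $\varepsilon=0$ of
the static Gaussian mechanism was treated in \cite{balle}. Scalar Gaussian data
with unequal variances are studied under a R\'enyi criterion in \cite{yang}.

The result considered here is due to Liu, Kawano, and Cao
\cite[Theorem~3.3]{lkc}, and theirs is the only earlier proof that we know. It
applies Pinsker's inequality and two lemmas. One lemma carries the Wasserstein
distance from the inputs to the outputs. The other, which holds the difficulty,
bounds the symmetrized Kullback--Leibler (KL) divergence of two Gaussians by
their Wasserstein distance. Its proof compares the closed matrix formulas for
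these quantities through an auxiliary scalar lemma, a trace identity, and
several trace estimates.

Our tools are classical. The bound on total variation by the Hellinger affinity
is Le Cam's inequality; see \cite[Section~2.4]{tsybakov}, which also has the
product rule for the affinity. Devroye, Mehrabian, and Reddad
\cite[Proposition~2.2]{dmr} record the resulting bound for Gaussians in
determinant form. Reduction of two Gaussians to product measures is used in
\cite{dmr,bfs}. Our lower bound on the cost of a scalar coupling is the
one-dimensional case of Gelbrich's inequality \cite{gelbrich}. The use of one
noise sample for both outputs is kept from \cite{lkc}.

\subsection{Contribution}
We prove \cite[Theorem~3.3]{lkc} in full and with no intermediate lemma. The
observation behind the proof is that the outputs should be normalized by the
\emph{sum} of their covariances. In each resulting coordinate the standard
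deviations satisfy $a^2+b^2=1$, and the single number $2ab$ controls both the
overlap of the two densities and the cost of any coupling. The ingredients are
the spectral theorem, the Cauchy--Schwarz inequality, and one scalar Gaussian
integral.

The argument gives a stronger bound than the original one, and the other two
noise designs of \cite{lkc} follow from it. It also closes a gap, since the
trace identity used in \cite{lkc} can fail for noncommuting covariances.

\subsection{Organization}
Section~\ref{sec:pre} recalls the setting, and Section~\ref{sec:dp} states the
theorem and its consequences. An example and a summary follow in
Sections~\ref{sec:sim} and~\ref{sec:con}. Appendix~\ref{app1} contains the
entire proof of the theorem. Appendix~\ref{app2}, on which no result depends,
discusses the trace identity.

\subsection{Notation}
We write $|\cdot|_2$ for the Euclidean norm, $\succ$ and $\succeq$ for the
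definite and semidefinite orders, and $\lambda_{\min}$, $\lambda_{\max}$ for
the extreme eigenvalues of a symmetric matrix. The distribution of a random
vector $X$ is $\bP_X$, and $\cN_d(m,\Sigma)$ is the Gaussian distribution on
$\bR^d$ with mean $m$ and covariance $\Sigma$. The $2$-Wasserstein and total
variation distances are given by
\begin{align*}
\cW_2^2(\bP_1,\bP_2)&=\inf\bE\,|X_1-X_2|_2^2,\\
\tv(\bP_1,\bP_2)&=\sup|\bP_1(\mathcal S)-\bP_2(\mathcal S)|.
\end{align*}
The infimum runs over couplings, that is, jointly distributed $X_1\sim\bP_1$
and $X_2\sim\bP_2$, and the supremum runs over Borel sets $\mathcal S$. Total
variation is unchanged by invertible linear maps, and it equals half the $L^1$
distance between the densities when these exist.

\section{Problem Formulation}
\label{sec:pre}
The model and definitions in this section are those of \cite{lkc}.

\subsection{A Motivating Example}
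In \cite{lkc}, the $\mathrm{CO}_2$ level of a room obeys
\begin{align}\label{eq:room}
x(t+1)=0.9\,x(t)+u(t),\qquad y(t)=x(t).
\end{align}
The emission $u(t)$ is Gaussian, and both its mean and its variance grow with
the number of occupants. To hide that number, noise added to $y$ must mask a
change of mean and a change of covariance together.

\subsection{System Description}
The general model is
\begin{align*}
x(t+1)&=Ax(t)+Bu(t),\\
y(t)&=Cx(t)+Du(t),
\end{align*}
with $x(t)\in\bR^n$, $u(t)\in\bR^m$, $y(t)\in\bR^q$, and $x(0)=x_0$. Fix a
horizon $t$ and put $d=(t+1)q$. If $U_t$ stacks $u(0),\dots,u(t)$, the stacked
output is $O_tx_0+N_tU_t\in\bR^d$. Here $O_t$ has block rows $C,CA,\dots,CA^t$,
and $N_t$ is block lower triangular with diagonal blocks $D$ and $(i,j)$ block
$CA^{i-j-1}B$ for $i>j$. With
\[
F=\begin{bmatrix}O_t&N_t\end{bmatrix},\quad
\mathcal O_t=F^\top F,\quad
X=\begin{bmatrix}x_0\\U_t\end{bmatrix},
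\]
the \emph{Gaussian mechanism} publishes
\begin{align}\label{eq:mech}
Y=FX+V_t,
\end{align}
where $V_t\sim\cN_d(0,\Sigma_{V_t})$ is independent of $X$ and
$\Sigma_{V_t}\succ0$.

The input distribution $\bP_X=\bP_{x_0}\times\bP_{U_t}$ is a product of
Gaussians with arbitrary means and with covariances $\Sigma_{x_0}$ and
$\Sigma_{U_t}$. Primes refer to a second input of this kind. The outputs $Y$
and $Y'$ are thus Gaussian, with covariances
\begin{align*}
\Sigma&=O_t\Sigma_{x_0}O_t^\top+N_t\Sigma_{U_t}N_t^\top+\Sigma_{V_t}\succ0,\\
\Sigma'&=O_t\Sigma_{x_0'}O_t^\top+N_t\Sigma_{U_t'}N_t^\top+\Sigma_{V_t}\succ0.
\end{align*}

\subsection{Definition of Differential Privacy}
\begin{secdefn}
For $c>0$, the set $\adj_2^c$ consists of the pairs of input distributions as
above with $\cW_2(\bP_X,\bP_{X'})\le c$.
\end{secdefn}

\begin{secdefn}
The mechanism \eqref{eq:mech} is $(\varepsilon,\delta)$ differentially private
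at $t$ for a pair $(\bP_X,\bP_{X'})$ if
\[
\bP_Y(\mathcal S)\le \mathrm e^{\varepsilon}\,\bP_{Y'}(\mathcal S)+\delta
\]
for all Borel sets $\mathcal S\subseteq\bR^d$. It is so for $\adj_2^c$ if this
holds for every pair in $\adj_2^c$.
\end{secdefn}

For $\varepsilon=0$ the requirement is exactly $\tv(\bP_Y,\bP_{Y'})\le\delta$,
which leads to the following task.

\begin{secprob}
Bound $\tv(\bP_Y,\bP_{Y'})$ for a pair in $\adj_2^c$ in terms of $c$, $F$,
$\Sigma$, and $\Sigma'$.
\end{secprob}

\section{Differential Privacy with Output Noise}
\label{sec:dp}
The second assertion below is \cite[Theorem~3.3]{lkc}. The first is the
stronger form that our proof gives.

\begin{secthm}\label{thm:dp}
Let $t\in\bZ_+$, $c>0$, and $\delta\in(0,1)$. Every pair in $\adj_2^c$
satisfies
\begin{align}\label{eq:main}
\tv(\bP_Y,\bP_{Y'})^2\le
c^2\lambda_{\max}\big(F^\top(\Sigma+\Sigma')^{-1}F\big).
\end{align}
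In particular, the mechanism \eqref{eq:mech} is $(0,\delta)$ differentially
private at $t$ for each pair in $\adj_2^c$ such that
\begin{align}\label{eq:lkc}
\min\big(\lambda_{\min}(\Sigma),\lambda_{\min}(\Sigma')\big)
\ge\frac{c^2\lambda_{\max}(\mathcal O_t)}{2\delta^2},
\end{align}
and hence for $\adj_2^c$ when \eqref{eq:lkc} holds for all its pairs.
\end{secthm}
\begin{proof}
See Appendix~\ref{app1}.
\end{proof}

Condition \eqref{eq:lkc} asks each covariance to be large in every direction.
By \eqref{eq:main}, it is enough that their sum be large relative to $F$. The
next corollary removes the dependence on the private covariances. It weights
the Gramian by the noise, as is done for deterministic inputs in \cite{kawano}.

\begin{seccor}\label{cor:dp}
The mechanism \eqref{eq:mech} is $(0,\delta)$ differentially private for
$\adj_2^c$ at $t$ if
\begin{align}\label{eq:unif}
c^2\lambda_{\max}\big(F^\top\Sigma_{V_t}^{-1}F\big)\le2\delta^2.
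\end{align}
For the pairs in $\adj_2^c$ that share a public initial distribution
$\bP_{x_0}$, it suffices that
\begin{align}\label{eq:pub}
c^2\lambda_{\max}\big(N_t^\top
(O_t\Sigma_{x_0}O_t^\top+\Sigma_{V_t})^{-1}N_t\big)\le2\delta^2.
\end{align}
\end{seccor}
\begin{proof}
For the first claim, insert $\Sigma+\Sigma'\succeq2\Sigma_{V_t}$ in
\eqref{eq:main}. For the second, $\cW_2(\bP_{U_t},\bP_{U_t'})\le c$ because
deleting coordinates cannot raise the cost of a coupling. Appendix~\ref{app1}
uses neither the structure of $F$ nor the mean of $V_t$. The first claim
therefore applies with $(N_t,\,U_t,\,O_tx_0+V_t)$ in place of $(F,X,V_t)$.
\end{proof}

Since $M^{-1}\preceq I/\lambda_{\min}(M)$ for $M\succ0$, the hypotheses of
Corollary~3.4 and Theorem~3.5 of \cite{lkc} imply \eqref{eq:unif} and
\eqref{eq:pub}, respectively. Both results are thus recovered.

\begin{secrem}
No universal factor smaller than one can be put on the right of
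\eqref{eq:main}. Take a scalar system with $t=0$, $C=1$, $D=0$, and $c=1$. For
$s\in(0,1)$, let $x_0\sim\cN_1(0,1)$, $x_0'=sx_0$, $U_0'=U_0$, and
$\Sigma_{V_0}=s^2$. The right side equals $1/(1+3s^2)$, and the set
$[-\sqrt s,\sqrt s]$ shows that the left side tends to $1$ as $s\to0$. We do
not claim that the bound is optimal for small $\delta$.
\end{secrem}

\section{Numerical Example}
\label{sec:sim}
For the room model \eqref{eq:room} with $t=2$,
\[
F=\begin{bmatrix}1&0&0&0\\0.9&1&0&0\\0.81&0.9&1&0\end{bmatrix},
\]
so that $\tr(FF^\top)=5.2761$ and $\lambda_{\max}(\mathcal O_t)\approx4.243$.
Put $\kappa=c^2/(2\delta^2)$. The design of \cite[Corollary~3.4]{lkc} requires
$\Sigma_{V_t}\succeq\kappa\lambda_{\max}(\mathcal O_t)I$, and its least total
noise variance is about $12.73\,\kappa$. The choice
$\Sigma_{V_t}=\kappa FF^\top$ satisfies \eqref{eq:unif}, because
$F^\top(FF^\top)^{-1}F$ is an orthogonal projection. It gives the same
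guarantee with total variance about $5.28\,\kappa$.

\section{Conclusion}
\label{sec:con}
Normalizing by the sum of the two output covariances turns the privacy theorem
of \cite{lkc} into a scalar inequality that holds under every coupling. No
Wasserstein distance has to be computed, and the resulting condition on the
noise is weaker than the original one.

\appendices

\section{Proof of Theorem~\ref{thm:dp}}
\label{app1}
Let $(X,X')$ be any coupling of the two input distributions. Take $V_t$
independent of $(X,X')$, and set $Y=FX+V_t$ and $Y'=FX'+V_t$.

\emph{Step 1: Coordinates.}
Let $R=(\Sigma+\Sigma')^{-1/2}$, choose an orthogonal $Q$ that makes
$QR\Sigma RQ^\top$ diagonal, and put $T=QR$. Then
$T^\top T=(\Sigma+\Sigma')^{-1}$ and $T(\Sigma+\Sigma')T^\top=I$, so
\[
T\Sigma T^\top=\diag(a_i^2),\qquad T\Sigma'T^\top=\diag(b_i^2),
\]
with $a_i,b_i>0$ and $a_i^2+b_i^2=1$. Hence the Gaussian vectors $Z=TY$ and
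$Z'=TY'$ have product densities $p=\prod_ip_i$ and $p'=\prod_ip_i'$. Write
$\mu_i=\bE[Z_i'-Z_i]$.

\emph{Step 2: One coordinate.}
Measure $z$ from the mean of $Z_i$. Completing the square with
$a_i^2+b_i^2=1$ gives
\begin{align*}
\sqrt{p_ip_i'}
&=\frac{1}{\sqrt{2\pi a_ib_i}}
\exp\Big(-\frac{z^2}{4a_i^2}-\frac{(z-\mu_i)^2}{4b_i^2}\Big)\\
&=\frac{1}{\sqrt{2\pi a_ib_i}}
\exp\Big(-\frac{(z-a_i^2\mu_i)^2}{4a_i^2b_i^2}-\frac{\mu_i^2}{4}\Big),
\end{align*}
and therefore
\[
r_i:=\Big(\int\sqrt{p_ip_i'}\Big)^2=2a_ib_i\,\mathrm e^{-\mu_i^2/2}\in(0,1].
\]
It follows that
\begin{align}\label{eq:key}
1-r_i\le 1-2a_ib_i+\mu_i^2\le\bE\big[(Z_i-Z_i')^2\big].
\end{align}
The first inequality uses $2a_ib_i\le1$ and $1-\mathrm e^{-s}\le s$. For the
second, the expectation equals $1-2\cov(Z_i,Z_i')+\mu_i^2$, and
$\cov(Z_i,Z_i')\le a_ib_i$ by Cauchy--Schwarz.

\emph{Step 3: Summation.}
Let $\rho=\int\sqrt{pp'}$, so that $\rho^2=\prod_ir_i$. Since $T$ is
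invertible, Cauchy--Schwarz yields
\begin{align*}
\tv(\bP_Y,\bP_{Y'})^2
&=\frac14\Big(\int\big|\sqrt p-\sqrt{p'}\big|
\big(\sqrt p+\sqrt{p'}\big)\Big)^2\\
&\le\frac14(2-2\rho)(2+2\rho)=1-\prod_ir_i.
\end{align*}
Numbers $r_i\in[0,1]$ obey the union bound $1-\prod_ir_i\le\sum_i(1-r_i)$. By
\eqref{eq:key} and $Z-Z'=TF(X-X')$,
\begin{align*}
&\tv(\bP_Y,\bP_{Y'})^2\le\bE\,|TF(X-X')|_2^2\\
&\qquad\le\lambda_{\max}\big(F^\top(\Sigma+\Sigma')^{-1}F\big)\,
\bE\,|X-X'|_2^2.
\end{align*}
The infimum over couplings gives \eqref{eq:main}. Finally, let $\ell$ be the
left side of \eqref{eq:lkc}. Then $\Sigma+\Sigma'\succeq2\ell I$, so the right
side of \eqref{eq:main} is at most $c^2\lambda_{\max}(\mathcal O_t)/(2\ell)$.
Under \eqref{eq:lkc} this is at most $\delta^2$. \red

\section{A Trace Identity in the Original Proof}
\label{app2}
With $G=(\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2})^{1/2}$, the proof of
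\cite[Lemma~3.1]{lkc} equates the quantities
\begin{align*}
\alpha&=\tr\big(\Sigma_1+\Sigma_2
-2(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2})^{1/2}\big),\\
\beta&=\tfrac12\tr\big(\Sigma_2(G-I)^2\big)
+\tfrac12\tr\big(\Sigma_1(G^{-1}-I)^2\big),
\end{align*}
and relies on $\alpha\ge\beta$. Consider
\[
\Sigma_1=\begin{bmatrix}5&6\\6&8\end{bmatrix},\quad
\Sigma_2=\begin{bmatrix}1&0\\0&4\end{bmatrix},\quad
G=\begin{bmatrix}2&1\\1&1\end{bmatrix}.
\]
Here $\beta=(6+9)/2=7.5$. The matrix $\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}$ has
trace $37$ and determinant $16$, so its square root has trace $\sqrt{45}$. Thus
$\alpha=18-6\sqrt5\approx4.58<\beta$.

The lemma itself is true. It states that the symmetrized KL divergence $J$ of
two Gaussians with covariances $\Sigma,\Sigma'\succeq\ell I$, $\ell>0$, is at
most $2\cW_2^2/\ell$. To see this, apply Steps~1 and~2 to any coupling $(Y,Y')$
of the two Gaussians. The divergence is invariant under $T$ and additive over
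products, so $(a_i+b_i)^2\le2$ and \eqref{eq:key} give
\begin{align*}
J&=\sum_i\frac{(a_i^2-b_i^2)^2+\mu_i^2}{2a_i^2b_i^2}
\le\sum_i\frac{1-2a_ib_i+\mu_i^2}{a_i^2b_i^2}\\
&\le\sum_i(a_i^{-2}+b_i^{-2})\,\bE\big[(Z_i-Z_i')^2\big]\\
&=\bE\big[(Y-Y')^\top\big(\Sigma^{-1}+(\Sigma')^{-1}\big)(Y-Y')\big].
\end{align*}
The last expression is at most $(2/\ell)\,\bE\,|Y-Y'|_2^2$, and the infimum
over couplings gives the claim. \red

\begin{thebibliography}{9}
\bibitem{leny}
J.~Le~Ny and G.~J. Pappas, ``Differentially private filtering,''
\emph{IEEE Trans. Automatic Control}, vol.~59, no.~2, pp.~341--354, 2014.

\bibitem{kawano}
Y.~Kawano and M.~Cao, ``Design of privacy-preserving dynamic controllers,''
\emph{IEEE Trans. Automatic Control}, vol.~65, no.~9, pp.~3863--3878, 2020.

\bibitem{balle}
B.~Balle and Y.-X. Wang, ``Improving the Gaussian mechanism for differential
privacy: Analytical calibration and optimal denoising,'' in
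\emph{Proc. ICML}, pp.~394--403, 2018.

\bibitem{yang}
W.~Yang, N.~Ding, Z.~Zhang, Z.~Li, J.~Sun, J.~An, Y.~Liu, and L.~Zhu,
``R\'enyi Pufferfish privacy with Gaussian-based priors: From single Gaussian
to mixture model,'' arXiv:2604.23649, 2026.

\bibitem{lkc}
L.~Liu, Y.~Kawano, and M.~Cao, ``Privacy preservation for statistical input in
dynamical systems,'' arXiv:2503.23903, 2025.

\bibitem{tsybakov}
A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem{dmr}
L.~Devroye, A.~Mehrabian, and T.~Reddad, ``The total variation distance between
high-dimensional Gaussians,'' arXiv:1810.08693, version of May 2020.

\bibitem{bfs}
A.~Bhattacharyya, W.~Feng, and P.~Srivastava, ``Approximating the total
variation distance between Gaussians,'' in \emph{Proc. AISTATS}, PMLR 258,
pp.~1846--1854, 2025.

\bibitem{gelbrich}
M.~Gelbrich, ``On a formula for the $L^2$ Wasserstein metric between measures
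on Euclidean and Hilbert spaces,'' \emph{Mathematische Nachrichten}, vol.~147,
pp.~185--203, 1990.
\end{thebibliography}
\end{document}
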